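# On the Degree Needed for Convergence of the Augmented Lagrangian Spline Method on Arbitrary Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline method for incompressible flow leads to a system

$$\begin{pmatrix} A & L^T \\ L & 0 \end{pmatrix} \begin{pmatrix} c \\ \lambda \end{pmatrix} = \begin{pmatrix} F \\ G \end{pmatrix}, \tag{1}$$

where $c$ represents a piecewise polynomial field of degree $d$ on a triangulation in $\mathbb R^n$, and $L$ imposes $C^r$ smoothness, boundary values and zero divergence. We show that $d$ must grow exponentially with $n$ if the method is to converge on all shape regular triangulations. For $n\ge3$, $r\ge1$ and $d\le 2^{n-2}\lfloor(3r+1)/2\rfloor$, we construct shape regular triangulations of the cube, with mesh size tending to zero, on which every $L^2$ limit of $C^r$ splines is a polynomial. For $n\ge4$ and $d\le2^{n-2}$ we do the same for continuous divergence-free fields, that is, for the Scott–Vogelius element. These bounds are sharp up to a factor less than four. Indeed, for $d\ge2^{n-1}(2r+1)+2$, divergence-free splines approximate smooth divergence-free fields with zero boundary values at the optimal order on all shape regular triangulations of a Lipschitz polyhedron. If, for such $d$, $A$ is uniformly bounded and uniformly invertible on the kernel of $L$, then a weight computed on vertex stars makes the rate of the augmented Lagrangian algorithm uniform over these triangulations.

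*Key words:* Augmented Lagrangian Algorithm, Multivariate Splines, Scott–Vogelius Element, Locking

*MSC:* 41A15, 65N30, 65F10

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected Lipschitz polyhedron. A triangulation $\triangle$ of $\Omega$ has elements $T$ and facets $\Gamma$, with diameters $h_T$ and $h_\Gamma$. Let $\theta$ be the largest ratio of the diameter of an element to its inradius. A family of triangulations is shape regular if $\theta$ is bounded on it. We write $\mathbb P_d$ for the polynomials of degree at most $d$, where $d\geq1$. The space $S_d^r(\triangle)$ consists of the continuous functions whose pieces lie in $\mathbb P_d$ and join with $C^r$ smoothness across interior facets.

Let $V$ be the space of all vector fields with pieces in $\mathbb P_d^n$, with the norm

$$\|v\|_\triangle^2=\sum_T\|\nabla v\|_{L^2(T)}^2+\sum_\Gamma h_\Gamma^{-1}\|[v]\|_{L^2(\Gamma)}^2 .$$

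Here $[v]$ is the jump of $v$, or its trace if $\Gamma\subset\partial\Omega$. We identify fields with their coefficient vectors and write $(\cdot,\cdot)$ for the Euclidean inner product. In the spline method [1], [2], the rows of $L$ express the divergence on each element, the $C^r$ conditions on each interior facet and the trace on each boundary facet. Hence

$$Z:=\mathrm{Ker}(L)=\{v\in S_d^r(\triangle)^n:\ \mathrm{div}\,v=0,\ v|_{\partial\Omega}=0\}.$$

Given $\epsilon>0$, a symmetric positive definite weight $M$ and $\lambda^{(0)}$, one solves (1) by the augmented Lagrangian algorithm

$$\begin{cases} (A+\frac1\epsilon L^TM^{-1}L)c^{(l+1)}+L^T\lambda^{(l)}=F+\frac1\epsilon L^TM^{-1}G,\\ \lambda^{(l+1)}=\lambda^{(l)}+\frac1\epsilon M^{-1}(Lc^{(l+1)}-G).\end{cases} \tag{2}$$

Awanou and Lai [1] proved, under a positivity assumption on the nonsymmetric matrix $A$, that each step multiplies the error by at most $C\epsilon$. Their constant depends on the smallest nonzero singular value of $L$, and they suggested choosing $M$ to offset ill conditioning. Explicit constants in terms of inf-sup conditions are given in [3]. The attraction of the method is that it needs no basis of $Z$, so it can be run with any degree and smoothness on any triangulation. We ask for which degrees it then converges to the flow, and for which degrees $C$ can be made independent of $\triangle$.

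In the plane, $S^r_d$ has full approximation order for $d\ge3r+2$ [4]. On the three-direction mesh it has no approximation power when $d$ is at most

$$\rho:=\lfloor(3r+1)/2\rfloor,$$

see [5]. In $\mathbb R^n$, degree $2^nr+1$ suffices for stable local bases and for finite elements [6], [7], [8]. Hu, Lin, Wu and Yuan [9] showed that this degree is necessary for a superspline space to be a finite element space. Their result does not limit the approximation power of the full spline space, which is the space used in (1).

For continuous divergence-free fields, the classical degrees are four in the plane [10] and six in space [11]. Smoother elements in space are constructed in [12]. Special meshes need less: degree $n$ suffices on barycentric refinements in every dimension [13], and degree four on three-dimensional Freudenthal meshes [14], [15].

One might therefore hope that a basis-free method escapes the exponential degree. Our main result, Theorem 7, shows that it does not. Put

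$$d_-=\begin{cases}2^{n-2}\rho, & r\ge1,\ n\ge3,\\ 2^{n-2}, & r=0,\ n\ge4,\end{cases}\qquad\qquad d_+=2^{n-1}(2r+1)+2 . \tag{3}$$

For $d\le d_-$ we construct a shape regular sequence of triangulations of the cube on which the fields in $Z$ can converge only to polynomials. For $r\ge1$ this holds for all of $S^r_d$, and the interior vertices may be in general position. The shape constant of the sequence depends on $n,r,d$. We know of no earlier result that rules out convergence for degrees exponential in $n$.

For $d\ge d_+$ we prove optimal approximation of smooth fields, and we give a sparse $M^{-1}$ for which the constant in the rate depends on $\triangle$ only through $\theta$ and the stability constants of $A$. Note that $d_+<4d_-$ whenever $d_-$ is defined.

Section 2 constructs a triangulation of one cube on which splines are rigid. Section 3 deduces the failure of convergence. Section 4 treats the rate of (2) in both ranges of degrees, and Section 5 applies the results to flow problems.

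## 2 Rigidity

Our aim here is to force the values of every spline at prescribed points to be those of a single polynomial. We start from the known supersmoothness of the Clough–Tocher split (see [16]), and then double the degree once for each further dimension.

A polynomial *vanishes to order $m$* on a set if all its derivatives of order at most $m$ vanish there. For $m<0$ this is no condition. A finite set is *unisolvent* if no nonzero element of $\mathbb P_d$ vanishes on it. This is an open condition, and it holds for almost every set of at least $\dim\mathbb P_d$ points.

We identify a simplex with its vertex set. A *complex* is a finite geometric simplicial complex, including the empty simplex, and a *fan* is a finite complex of simplicial cones. Recall that simplices $\sigma,\tau$ meet exactly in their common face if and only if some affine function is zero on $\sigma\cap\tau$, positive on $\sigma\setminus\tau$ and negative on $\tau\setminus\sigma$. We say that such a function *separates* them. The same criterion holds for cones and linear functions.

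Let $f$ be a simplex of a complex $K$ with $k\ge1$ vertices and barycenter $b_f$. Fix an affine surjection $\pi_f:\mathbb R^n\to\mathbb R^{n+1-k}$ that vanishes on $f$. The images of the simplices containing $f$ span a fan, denoted by $K/f$.

A fan in $\mathbb R^3$ is *stacked* if it is obtained by repeatedly splitting a three-dimensional cone into three at an interior ray, starting from one such cone or from a complete fan with four rays.

We need four lemmas.

**Lemma 1** *Let $f$ have $n-2$ vertices and let $K/f$ be stacked. Suppose that polynomials on the $n$-simplices of $K$ containing $f$ join with $C^r$ smoothness across common facets. Then the difference of any two of them vanishes to order $\rho$ on $f$.*

Proof: Use coordinates $(t,y)$ with $y=\pi_f$. A $C^r$ join means that the difference of two pieces is divisible by $\ell(y)^{r+1}$, where the linear form $\ell$ defines the facet. This property passes to the coefficient of each monomial in $t$, and to each homogeneous part in $y$. So it suffices to show that forms of degree at most $\rho$ with $C^r$ joins on a stacked fan all coincide.

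Consider a ray surrounded by exactly three cones, and take it as the $y_3$ axis. The three jumps around it add up to zero. Comparing powers of $y_3$ gives relations

$$\ell_1^{r+1}q_1+\ell_2^{r+1}q_2+\ell_3^{r+1}q_3=0$$

between binary forms of degree $m\le\rho$, where the $\ell_i$ are pairwise independent. We may assume $m>r$. Let these forms act as differential operators on binary forms of degree $m$. The multiples of $\ell_i^{r+1}$ then give the $m-r$ Hermite conditions at the point of the projective line determined by $\ell_i$. Since $3(m-r)\le m+1$, these conditions are independent, so all $q_i$ vanish.

The three pieces therefore coincide. We may now undo the splittings in reverse order. In a complete fan with four rays, the same argument applies at every ray. □

The next lemma is in the spirit of Bing's shielding construction [17].

**Lemma 2** *Let $f\in K$ be nonempty. Let $\Sigma\supset K/f$ be a fan such that the old rays of any cone of $\Sigma$ span a cone of $K/f$. For each new ray choose $u$ such that $\pi_f(b_f+u)$ generates it, and represent the ray by the vertex $b_f+\eta u$. Then, for all small $\eta>0$, the simplices $f\cup g$, where $g$ represents a cone of $\Sigma$, form a complex together with their faces and $K$.*

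Proof: Two simplices containing $f$ are separated by a linear function of $\pi_f$, because $\Sigma$ is a fan. It remains to consider a new simplex $\sigma=f\cup g$ and a simplex $\tau\in K$ that does not contain $f$.

The old vertices of $\sigma$ form a simplex $\sigma_0\in K$. Let $\phi$ separate $\sigma_0$ from $\tau$. It is nonnegative on $f$ and positive at some vertex of $f$, so $\phi(b_f)>0$. For small $\eta$ it is therefore positive at the new vertices, and it separates $\sigma$ from $\tau$. □

**Lemma 3** *Let $n\ge3$, let $Q$ be a cube, and let $X$ be a finite set of points in the relative interiors of its facets. There are complexes $K_0\subset\dots\subset K_{n-2}\subset K$ in $Q$, with $K_0$ consisting of the points of $X$, that have the properties below. Here $f$ is any simplex of $K_k$ with $k$ vertices, and $X_f=\{x\notin f: f\cup\{x\}\in K_k\}$, so that $X_\emptyset=X$.*

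*(a) If $k\le n-3$, there is a unisolvent set $Y_f$, disjoint from $f\cup X_f$, such that $f\cup\{x,y\}\in K_{k+1}$ for all $y\in Y_f$ and $x\in X_f\cup Y_f$.*

*(b) If $k=n-2$, the fan $K/f$ is stacked.*

*(c) Each simplex of $K$ has at most one vertex in $X$, and its other vertices are interior to $Q$.*

Proof: Every simplex that we add consists of an existing simplex and new interior vertices. This gives (c).

*Step 1.* Choose a unisolvent set $Y_\emptyset$ in the interior of $Q$, one point at a time, each outside the affine hull of any three earlier points, those of $X$ included. Since $n\ge3$, this is possible, and the edges required in (a) meet only at common ends. This defines $K_1$.

Suppose that $K_k$ has been built, where $1\le k\le n-3$, and that its simplices have at most $k+1$ vertices. We treat its simplices $f$ with $k$ vertices in turn, adding only simplices with at most $k+2$ vertices. The current fan at $f$ thus has cones of dimension at most two, in a space of dimension at least four.

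Choose a unisolvent set of vectors $u$ that point from $b_f$ into the interior of $Q$, so that each new ray avoids the span of any three earlier rays. Join the new rays to each other and to the rays of $X_f$ by two-dimensional cones. The result is a fan, and each new cone has at most one old ray. Lemma 2 now gives (a), with $Y_f=\{b_f+\eta u\}$. When all $f$ have been treated we have $K_{k+1}$.

*Step 2.* For each $\sigma\in K_{n-2}$ with $n-1$ vertices, fix vectors $u_1,u_2,u_3$ with sum zero that span a plane transversal to $\sigma$. By Lemma 2 we can surround each $\sigma$ in turn by three $n$-simplices, using the vertices $b_\sigma+\eta_\sigma u_i$. The numbers $\eta_\sigma$ may be as small as we like.

Let $f\in K_{n-2}$ have $n-2$ vertices. For $x\in X_f$ and $\sigma=f\cup\{x\}$, put

$$o=\pi_f(b_\sigma),\qquad v_i=\pi_f(b_\sigma+u_i)-o,\qquad a_i=o+\eta_\sigma v_i .$$

The vectors $o,v_1,v_2$ form a basis of $\mathbb R^3$, and $o$ generates the ray of $x$. The fan at $f$ now consists of one cone $\langle a_1,a_2,a_3\rangle$ for each $x$, split into three at $o$. We claim that it extends to a stacked fan if the $\eta_\sigma$ are small enough.

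We use the following rule. Suppose a cone is split at an interior ray $a$, and use its generators as a basis. Then an interior vector $b$ falls in the part where $a$ replaces the generator with the smallest ratio $b_i/a_i$.

If $b_f$ is interior to $Q$, start from a complete fan with four rays. Otherwise $n=3$ and $f$ is a point of $X$. In that case start from one cone whose rays point into the interior of $Q$ and whose interior contains all the vectors $o$. If a cone contains two of these vectors, $o$ and $o'$, split it near $o+o'$. By the rule, this separates them. We arrive at a stacked fan in which the vectors $o$ are interior to different cones. Its rays can be chosen in general position, and in particular outside all the planes $\mathrm{span}(o,v_3)$ and $\mathrm{span}(o,v_1-v_2)$.

Split the cone containing $o$ at $P=o+tv_3$, with $t>0$ small. Then $o$ is interior to a cone $\langle P,P',P''\rangle$. None of these choices depends on the $\eta_\sigma$.

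For small $\eta_\sigma$, the vectors $a_1,a_2$ are interior to $\langle P,P',P''\rangle$, and their span contains none of its generators. The three ratios of their coordinates are therefore distinct. The ratio belonging to $P$ cannot be both the smallest and the largest. So, after exchanging $a_1$ and $a_2$ if necessary, splitting at $a_1$ leaves $a_2$ interior to a cone that has $a_1$ and $P$ as generators. Splitting at $a_2$ creates the cone $\langle a_1,a_2,P\rangle$. Since $v_1+v_2=-v_3$, this cone contains $a_3$ in its interior when $\eta_\sigma<t$. Splitting at $a_3$ and then at $o$ produces the three given cones, which proves the claim.

*Step 3.* The old rays of a cone of this stacked fan belong to a single $x$, and they span an old cone. So we may insert the fan at $f$ by Lemma 2. No new cone contains a ray of $X_f$. Hence the insertion does not change the fan at any other simplex of $K_{n-2}$ with $n-2$ vertices. Doing this for every $f$ gives $K$ and (b). □

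Recall that the blossom of $p\in\mathbb P_d$ is the symmetric multiaffine function of $d$ points whose diagonal is $p$. Let $s$ be a continuous spline, and let $x_1,\dots,x_d$ be vertices of one simplex, with repetitions allowed. All pieces of $s$ around that simplex give the same blossom value $s[x_1,\dots,x_d]$. We write $x^j$ for $j$ copies of $x$.

**Lemma 4** *Suppose that a triangulation $\triangle$ contains complexes satisfying (a) and (b), and that $d\le2^{n-2}\rho$. Then every $s\in S^r_d(\triangle)$ agrees on $X$ with an element of $\mathbb P_d$.*

Proof: We prove the following statement by downward induction on $k$.

> Let $f\in K_k$ have $k$ vertices, let $0\le j\le\min(d,2^{n-2-k}\rho)$, and let $\gamma$ be a list of $d-j$ vertices of $f$. Then $x\mapsto s[\gamma,x^j]$ agrees on $f\cup X_f$ with an element of $\mathbb P_j$.

The case $k=0$, $j=d$ is the lemma.

Let $k=n-2$, so that $j\le\rho$. By Lemma 1, the difference of two pieces around $f$ in $K$ is a sum of products of $d$ affine functions, of which at least $j+1$ vanish on $f$. Its blossom is therefore zero whenever $d-j$ arguments lie in $f$. So all these pieces give the same polynomial in $x$ when their blossoms are evaluated at $(\gamma,x^j)$. Each point of $f\cup X_f$ is a vertex of one of the corresponding simplices, and the statement follows.

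Now let $k\le n-3$, and write $j=j_1+j_2$ with $j_1,j_2\le2^{n-3-k}\rho$. Fix $x_0\in f\cup X_f$ and put $Y=Y_f\cup\{x_0\}$. By (a), the matrix

$$\Theta(x,y)=s[\gamma,x^{j_1},y^{j_2}],\qquad x,y\in Y,$$

is well defined.

Given $x\in Y$, put $f'=f\cup\{x\}$ if $x\notin f$. If $x\in f$, obtain $f'$ by adding any point of $Y_f$ to $f$. In both cases $f'\in K_{k+1}$ has $k+1$ vertices, it contains $x$, and $Y\subset f'\cup X_{f'}$. By induction, the row $\Theta(x,\cdot)$ belongs to $\mathbb P_{j_2}|_Y$. In the same way, every column belongs to $\mathbb P_{j_1}|_Y$. Hence

$$\Theta\in\mathbb P_{j_1}|_Y\otimes\mathbb P_{j_2}|_Y .$$

The diagonal $\Theta(x,x)=s[\gamma,x^j]$ therefore agrees on $Y$ with an element of $\mathbb P_j$. Since $Y_f$ is unisolvent, this polynomial does not depend on $x_0$. □

We also use Bing's extension lemma: *a geometric simplicial complex contained in a simplex is a subcomplex of some triangulation of that simplex.* See [17, §I.2], and [18, Lemma 5.1] for arbitrary dimension.

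**Theorem 5** *Let $n\ge3$, $r\ge1$ and $d\le2^{n-2}\rho$. Let $\mathcal B$ be a triangulation of the boundary of a cube $Q$, and let $X$ be the set of its vertices in the relative interiors of the facets of $Q$. Then $\mathcal B$ extends to a triangulation of $Q$ on which every $C^r$ spline of degree $d$ agrees on $X$ with an element of $\mathbb P_d$. This remains true after any sufficiently small displacement of the vertices.*

Proof: Take $K$ from Lemma 3. By (c), $K\cup\mathcal B$ is a complex. Extend it to a triangulation of a large simplex, keep the simplices that lie in $Q$, and apply Lemma 4. Properties (a) and (b) persist under small displacements, because unisolvence is an open condition, and so is being stacked. □

## 3 Convergence

We now assemble rigid cubes into fine meshes. For $r=0$, the smoothness needed in Theorem 5 will come from the divergence constraint.

**Lemma 6** *Let two $(n-1)$-simplices in a hyperplane $\Pi=\{x_i=\mathrm{const}\}$ be adjacent along a face $f$ of dimension $n-2$. Join both to points $a^+$ and $a^-$ on opposite sides of $\Pi$, and assume that no hyperplane contains $f$, $a^+$ and $a^-$. If $v$ is a continuous divergence-free piecewise polynomial field on the four resulting simplices, then $v_i|_\Pi$ is $C^1$ across $f$.*

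Proof: Let the affine function $\ell^\pm$ define the facet $f\cup\{a^\pm\}$. The two pieces of $v$ on either side of it differ by $\ell^\pm q^\pm$, where $q^\pm$ is a polynomial field. Taking the divergence gives $q^\pm\cdot\nabla\ell^\pm=0$ on $f$.

Let $e$ be a direction in $\Pi$ transversal to $f$. The jump of $\partial_e(v|_\Pi)$ across $f$ equals both $(\partial_e\ell^+)q^+$ and $(\partial_e\ell^-)q^-$. It is thus orthogonal to $\nabla\ell^+$ and $\nabla\ell^-$. These two vectors span the plane normal to $f$, which contains the $i$th coordinate vector. So the $i$th component of the jump is zero. □

This brings us to the main theorem.

**Theorem 7** *Let $n$ and $r$ be as in the definition (3) of $d_-$, and let $d\le d_-$. There is a quasi-uniform, shape regular sequence of triangulations $\triangle_h$ of $\Omega=(0,1)^n$, with mesh size comparable to $h\to0$, that has the following properties.*

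*(i) If $r\ge1$, there is a constant $C$ independent of $h$ such that*

$$\min_{p\in\mathbb P_d}\|s-p\|_{L^2(\Omega)}\le Ch\|s\|_{H^1(\Omega)}\qquad\text{for all } s\in S^r_d(\triangle_h). \tag{4}$$

*Every $L^2$ limit of splines $s_h\in S^r_d(\triangle_h)$ belongs to $\mathbb P_d$. For some fixed $\delta>0$, one may obtain $\triangle_h$ from a periodic triangulation by almost any displacement of the interior vertices by at most $\delta h$.*

*(ii) If $r=0$, every $L^2$ limit of divergence-free fields $v_h\in S^0_d(\triangle_h)^n$ is a polynomial field.*

*In both cases the limits may be taken along subsequences.*

Proof: Let $h=1/(nJ)$, where $J$ is a large integer. Divide $\Omega$ into cubes of side $h$, indexed by $z\in\{1,\dots,nJ\}^n$, and group them into blocks of side $nh$. Fix an even integer $N>\dim\mathbb P_d$, and start from the Freudenthal triangulation of the grid of step $h/N$.

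We shall retriangulate cubes without changing their boundaries, using scaled translates of finitely many fixed triangulations. We shall then move interior vertices by at most $\delta h$. For a small fixed $\delta$, the piecewise affine displacement has a small gradient and vanishes on $\partial\Omega$. The result is therefore a quasi-uniform, shape regular family of triangulations of $\Omega$.

*The case $r\ge1$.* Use Theorem 5 in every cube, and move the interior vertices. For small $\delta$, a spline $s$ agrees with a polynomial on the set $X$ of each cube. Two cubes with a common facet share at least $\dim\mathbb P_d$ of these points. For almost every displacement all these shared sets are unisolvent. Then $s$ agrees with a single $p\in\mathbb P_d$ on all the sets $X$.

Each block $B$ thus contains a zero of $s-p$. Let $B'$ be the union of the elements that meet $B$. By inverse inequalities,

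$$\|s-p\|_{L^2(B)}\le Ch^{1+n/2}\|\nabla(s-p)\|_{L^\infty(B)}\le Ch\big(\|\nabla s\|_{L^2(B')}+\|\nabla p\|_{L^2(B)}\big). \tag{5}$$

Square and sum over the blocks. On $\Omega$ we have $\|\nabla p\|_{L^2}\le C\|p\|_{L^2}\le C\|s\|_{L^2}+C\|s-p\|_{L^2}$. For small $h$ the last term can be absorbed, and (4) follows.

Suppose that $s_h\to s$ in $L^2$, and let $\bar s_h$ be the elementwise mean of $s$. Then

$$h\|\nabla s_h\|_{L^2}\le C\|s_h-\bar s_h\|_{L^2}\to0. \tag{6}$$

So (4) gives $s\in\mathbb P_d$.

*The case $r=0$.* For $1\le i\le n$, say that the cube $z$ has type $i$ if $z_k\equiv i \pmod n$ for all $k$, with at most one exception $k\ne i$. No cube has two types. The cubes of type $i$ with a given value of $z_i$ are connected through common facets.

In a cube of type $i$, consider the middle section perpendicular to the $x_i$ axis. It is a cube of dimension $n-1\ge3$, whose boundary is already triangulated. Apply Theorem 5 to it with smoothness one. This is allowed, since $d\le2^{n-3}\cdot2$.

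Join the triangulated section to two interior points $a^\pm$ of the cube, one on each side. Choose them so that the hypothesis of Lemma 6 holds at every interior facet of the section. This double pyramid and the boundary of the cube form a complex, which we extend to a triangulation of the cube by Bing's lemma. By Lemma 6 and Theorem 5, the component $v_i$ of a divergence-free field agrees with a polynomial on the set $X$ of the section.

Whenever two sections of the same type have a common facet, move their common points of $X$ slightly within their hyperplane, so that these points become unisolvent in that hyperplane. The points belong to no other cube, and the hypothesis of Lemma 6 is preserved.

Now let $U$ be a layer of blocks perpendicular to the $x_i$ axis. There is one polynomial $p$ of degree at most $d$, independent of $x_i$, such that $v_i-p$ has a zero in every block of $U$. Since $p$ does not depend on $x_i$, we have $\|\nabla p\|_{L^2(U)}\le C\|p\|_{L^2(U)}$ uniformly in $h$. Use (5) in each layer as before, and sum over the layers. This shows that $v_i$ is within $Ch\|v_i\|_{H^1}$, in $L^2(\Omega)$, of a function annihilated by $\partial_k^{d+1}$ for all $k\ne i$.

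By (6), any $L^2$ limit $v$ satisfies $\partial_k^{d+1}v_i=0$ for $k\ne i$, in the sense of distributions. It is also divergence-free, so

$$\partial_i^{d+2}v_i=-\sum_{k\ne i}\partial_k\partial_i^{d+1}v_k=0 .$$

Hence $v$ is a polynomial field. □

## 4 Convergence Rate

We next construct a weight $M$ that gives a uniform rate for $d\ge d_+$. Here $n\ge2$ and $r\ge0$ are arbitrary. Up to and including Theorem 11, $C$ depends only on $n,r,d,\theta$ and $\Omega$.

Put $|v|_T=h_T^{-1}\|v\|_{L^2(T)}$, and let $D$ be the block diagonal matrix with $(Dv,v)=\sum_T|v|_T^2$. For a nonempty simplex $f$ of $\triangle$, let $Z_f$ be the space of fields of degree at most $d$ on the elements containing $f$ that satisfy the homogeneous constraints of all elements and facets containing $f$. If $g\subset f$, fields in $Z_g$ restrict to fields in $Z_f$.

For a vertex $a$, let $R_a$ select the rows of $L$ that define $Z_a$. Put $L_a=R_aL$, and let $\Pi_a$ be the orthogonal projector onto $\mathrm{Ker}(L_a^T)$. Our weight is

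$$M^{-1}=\sum_aR_a^T\big(L_aD^{-1}L_a^T+\Pi_a\big)^{-1}R_a . \tag{7}$$

This matrix is sparse and symmetric positive definite, and it is computed from problems on vertex stars. By the formula for a solution of least norm,

$$(M^{-1}Lv,Lv)=\sum_a\delta_a(v)^2,\qquad \delta_a(v)^2:=\min_{z\in Z_a}\sum_{T\ni a}|v-z|_T^2 . \tag{8}$$

We must show that a field close to every $Z_a$ is close to $Z$. We use the grouping of Bernstein coefficients by doubling orders from [6], [7], [8], and facet and element corrections of the kind used in [11], [12]. Put $\mu=2r+1$ and

$$m_g=2^{n-2-\dim g}\mu\quad(\dim g\le n-2),\qquad m_g=r\quad(\dim g=n-1).$$

Recall that a polynomial $\sum c_\alpha B_\alpha$ in Bernstein form vanishes to order $m$ on a face $g$ exactly when $c_\alpha=0$ for all $\alpha$ with $\sum_{i\notin g}\alpha_i\le m$.

**Lemma 8** *Let $d\ge d_+$ and $0\le j\le d$. For each nonempty proper face $g$ of a simplex $f$, let $p_g$ be a polynomial of degree at most $d-j$ on $f$, with values in a vector space. Suppose that $p_g-p_{g'}$ vanishes to order $m_{g'}-j$ on $g'$ whenever $g'\subset g$. Then there is a polynomial $p$ of degree at most $d-j$ such that $p-p_g$ vanishes to order $m_g-j$ on $g$ for every $g$. Each Bernstein coefficient of $p$ is zero or is copied from one of the $p_g$, by a rule independent of the data.*

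Proof: Call an index $\alpha$, with $|\alpha|=d-j$, near $g$ if $\sum_{i\notin g}\alpha_i\le m_g-j$. Suppose that $\alpha$ is near $g$ and $g'$, and that neither face contains the other. Then

$$\sum_{i\notin g\cap g'}\alpha_i\le m_g+m_{g'}-2j .$$

Since $m_g+m_{g'}\le2^{n-1}\mu<d$, the face $g\cap g'$ is nonempty. Since $m_g+m_{g'}\le m_{g\cap g'}$, the index $\alpha$ is near it.

So if $\alpha$ is near some face, it is near a smallest one, and we copy the coefficient from that face. By hypothesis it agrees with the coefficient of $p_g$ for every $g$ near $\alpha$. We set the remaining coefficients to zero. □

Call $w\in V$ *admissible* if it satisfies all the homogeneous facet constraints and if, on each element, $\mathrm{div}\,w$ vanishes to order $r-1$ on the facets and to order $2r$ on the faces of dimension $n-2$. The admissible fields form a subspace of $H^1_0(\Omega)^n$.

**Lemma 9** *Let $d\ge d_+$.*

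*(a) Given $z_a\in Z_a$ for each vertex $a$, there is an admissible $w$ such that $|w-z_a|_T\le C\sum_{b\in T}|z_b-z_a|_T$ for every $T$ and every vertex $a$ of $T$. The sum is over the vertices of $T$.*

*(b) For each interior facet $\Gamma$ there is an admissible $\phi_\Gamma$, supported in the two adjacent elements and bounded by $C$. It has zero trace on all other facets, and its flux through $\Gamma$ is at least $|\Gamma|/C$.*

*(c) If $w$ is admissible and $\int_T\mathrm{div}\,w=0$ for all $T$, there is $z\in Z$ with $\|w-z\|_\triangle\le C\|\mathrm{div}\,w\|_{L^2}$.*

Proof: (a) By induction on $\dim f\le n-1$, we construct $z_f\in Z_f$ such that

$$z_f-z_g\ \text{ vanishes to order } m_g \text{ on } g,\qquad\text{for all }\emptyset\neq g\subset f, \tag{9}$$

on every element containing $f$.

Let $1\le\dim f\le n-1$. Choose orthonormal coordinates $(t,y)$ with origin at a vertex $a$ of $f$, such that $y\in\mathbb R^k$ is normal to $f$. Write fields as $w=(w_t,w_y)$. Let $H$ be the Poincaré operator in $y$, defined by $Hq=yq/(j+k)$ when $q$ is homogeneous of degree $j$ in $y$. Then $\mathrm{div}_yHq=q$. Put

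$$\Phi w=(w_t,\ w_y+H\,\mathrm{div}_tw_t),\qquad\text{so that}\qquad\mathrm{div}_y(\Phi w)_y=\mathrm{div}\,w .$$

The inverse of $\Phi$ is obtained by changing the sign of $H$. Neither map raises the degree. Both preserve the constraints on facets containing $f$, because these express divisibility by powers of linear forms in $y$. Both preserve the order of vanishing on each $g\subset f$, because $\mathrm{div}_t$ lowers it by at most one and $H$ raises it by one.

Let $E_j$ be the space of piecewise polynomial fields that depend only on $y$, are homogeneous of degree $j$, satisfy the constraints on facets containing $f$, and have $\mathrm{div}_yw_y=0$. It follows that $\Phi Z_f$ consists exactly of the sums over $j$ of $E_j$-valued polynomials in $t$ of degree at most $d-j$. Such a sum vanishes to order $m$ on $g$ exactly when its $j$th term, as a polynomial in $t$, vanishes to order $m-j$ on $g$ for each $j$.

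For each $j$, apply Lemma 8 to the $j$th terms of the fields $\Phi(z_g-z_a)$. Add the results, apply $\Phi^{-1}$, and add $z_a$. This gives $z_f\in Z_f$ satisfying (9).

Finally, on each element $T$, fix a vertex $a$, apply Lemma 8 with $j=0$ to the fields $z_g-z_a$, and add $z_a$. The resulting field $w$ agrees with $z_g$ to order $m_g$ on each proper face $g$ of $T$, so it is admissible. Each operation used is linear and acts on each element separately. By scaling, its norm with respect to $|\cdot|_T$ is at most $C$, whatever the spaces $E_j$ are. This gives the estimate.

(b) Consider the Bernstein polynomial $B_\alpha$ on $\Gamma$, whose index has the $n$ entries

$$\alpha=(\mu+1,\ \mu+1,\ 2\mu,\ 4\mu,\ \dots,\ 2^{n-2}\mu),$$

with $d-d_+$ added to the last entry. For $n=2$ only the first two entries are present. Then $|\alpha|=d$, and any $q$ entries have sum greater than $2^{q-1}\mu$. So $B_\alpha$ vanishes to order $m_g$ on every proper face $g$ of $\Gamma$.

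Extend $B_\alpha$ as a constant in the direction of the unit normal $\nu$ to $\Gamma$. Then $z_\Gamma=B_\alpha\nu$ belongs to $Z_\Gamma$, and (9) holds with all other $z_g$ equal to zero. The last step of (a) produces $\phi_\Gamma$, whose trace on $\Gamma$ is $B_\alpha\nu$.

(c) Let $T$ have vertices $x_i$, and write $\mathrm{div}\,w=\sum_{|\beta|=d-1}q_\beta B_\beta$ on $T$. If $q_\beta\ne0$, then $\beta_i\ge r$ and $\beta_i+\beta_k\ge2r+1$ for all $i\ne k$. Thus $\beta=\alpha-e_i$ for some $i$ and some $\alpha$ whose entries are all at least $r+1$. For such $\alpha$, the polynomial $B_\alpha$ vanishes to order $r$ on $\partial T$, and

$$\mathrm{div}\big(B_\alpha\,(x_i-x_k)\big)=d\,(B_{\alpha-e_i}-B_{\alpha-e_k}).$$

Any two such indices $\alpha$ are connected, within this set of indices, by moves $\alpha\mapsto\alpha-e_i+e_k$. So the displayed differences span all combinations of the $B_{\alpha-e_i}$ with coefficient sum zero.

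Since $\int_T\mathrm{div}\,w=0$, we have $\sum q_\beta=0$. Hence $\mathrm{div}\,w=\mathrm{div}\,\psi$ on $T$ for a field $\psi$ that vanishes to order $r$ on $\partial T$. By scaling, $\|\nabla\psi\|_{L^2(T)}\le C\|\mathrm{div}\,w\|_{L^2(T)}$. Take $z=w-\psi$. □

**Lemma 10** *Let $d\ge d_+$ and let $M$ be given by (7). Then, for all $v\in V$,*

$$C^{-1}\min_{z\in Z}\|v-z\|_\triangle^2\le(M^{-1}Lv,Lv)\le C\min_{z\in Z}\|v-z\|_\triangle^2. \tag{10}$$

Proof: The elements around a vertex $a$ are bounded in number and are connected through facets containing $a$. If $a$ is interior, $Z_a$ contains the constants. Otherwise $a$ lies on a boundary facet. In both cases the Poincaré inequality for piecewise $H^1$ functions bounds $\delta_a(v)^2$ by $C$ times the terms of $\|v\|_\triangle^2$ around $a$. Applying this to $v-z$ and using (8) gives the upper bound.

For the lower bound, put $\delta^2=\sum_a\delta_a(v)^2$. Apply Lemma 9(a) to the minimizers $z_a$ in (8). We obtain an admissible $w$ with $\sum_T|v-w|_T^2\le C\delta^2$. Since $\mathrm{div}\,z_a=0$, inverse inequalities give

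$$\|v-w\|_\triangle+\|\mathrm{div}\,w\|_{L^2}\le C\delta .$$

The divergence has a bounded right inverse from the functions of mean zero in $L^2(\Omega)$ into $H^1_0(\Omega)^n$ [19]. So there is $\xi\in H^1_0(\Omega)^n$ with $\mathrm{div}\,\xi=\mathrm{div}\,w$ and $\|\nabla\xi\|_{L^2}\le C\delta$.

Apply Lemma 9(a) again. This time take for $z_a$ the mean of $\xi$ around $a$ if $a$ is interior, and zero otherwise. By the Poincaré and inverse inequalities, the resulting admissible field $w'$ satisfies

$$\sum_T|\xi-w'|_T^2+\|\nabla w'\|_{L^2}^2\le C\delta^2.$$

Add multiples of the $\phi_\Gamma$ to $w'$ so that its flux through each facet equals that of $\xi$. The correction belonging to $\Gamma$ has gradient norm at most $Ch_\Gamma^{-1/2}\|\xi-w'\|_{L^2(\Gamma)}$. By the trace inequality, the corrected field $w''$ satisfies $\|w''\|_\triangle\le C\delta$.

Now $w-w''$ is admissible, and its divergence has mean zero on each element. Lemma 9(c) gives $z\in Z$ with $\|w-w''-z\|_\triangle\le C\delta$. Hence $\|v-z\|_\triangle\le C\delta$. □

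The passage from (10) to a rate follows the lines of [1] and [3].

**Theorem 11** *Let $n\ge2$, $r\ge0$ and $d\ge d_+$.*

*(i) If $u\in C^{d+1}(\overline\Omega)^n$ is divergence-free and vanishes on $\partial\Omega$, then*

$$\min_{z\in Z}\|\nabla(u-z)\|_{L^2}\le Ch^d\|u\|_{C^{d+1}},\qquad h=\max_Th_T .$$

*(ii) Let $G\in\mathrm{Im}(L)$. Suppose that there are $\alpha_0,\alpha_1>0$ such that*

$$|(Av,w)|\le\alpha_1\|v\|_\triangle\|w\|_\triangle\quad(v,w\in V),\qquad\sup_{0\ne w\in Z}\frac{(Az,w)}{\|w\|_\triangle}\ge\alpha_0\|z\|_\triangle\quad(z\in Z).$$

*Let $M$ be given by (7), and put $\kappa=C\alpha_1(1+\alpha_1/\alpha_0)$ with $C$ from (10). If $\kappa\epsilon<1$, then (2) is well defined and*

$$\|c-c^{(l+1)}\|_\triangle\le\frac{\kappa\epsilon}{1-\kappa\epsilon}\,\|c-c^{(l)}\|_\triangle,\qquad l\ge1 .$$

Proof: (i) The Taylor polynomial of $u$ of degree $d$ at a vertex $a$ is divergence-free, and it vanishes on the boundary facets through $a$. So it lies in $Z_a$. On each element, let $v$ be the Taylor polynomial at one of its vertices. Then $\sum_a\delta_a(v)^2$ and $\sum_T\|\nabla(u-v)\|_{L^2(T)}^2$ are at most $Ch^{2d}\|u\|_{C^{d+1}}^2$. The estimate follows from (8) and (10).

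(ii) The hypotheses give a solution $(c,\lambda)$ of (1), with $c$ unique. Write $A_\epsilon=A+\frac1\epsilon L^TM^{-1}L$. Suppose that $A_\epsilon u=Av$ and that $Av$ is orthogonal to $Z$. Then $Au$ is also orthogonal to $Z$.

Let $z\in Z$ be nearest to $u$ in $\|\cdot\|_\triangle$. The hypotheses on $A$ give $\alpha_0\|z\|_\triangle\le\alpha_1\|u-z\|_\triangle$, so $\|u\|_\triangle\le(1+\alpha_1/\alpha_0)\|u-z\|_\triangle$. Testing the equation with $u-z$ and using (10), we find

$$\frac1{C\epsilon}\|u-z\|_\triangle^2\le(A(v-u),u-z)\le\alpha_1\big(\|v\|_\triangle+\|u\|_\triangle\big)\|u-z\|_\triangle .$$

Therefore

$$\|u\|_\triangle\le\kappa\epsilon\big(\|v\|_\triangle+\|u\|_\triangle\big). \tag{11}$$

With $v=0$, this shows that $A_\epsilon$ is invertible. By (1) and (2), the errors $u^{(l)}=c^{(l)}-c$ satisfy

$$A_\epsilon u^{(l+1)}=L^T(\lambda-\lambda^{(l)})=Au^{(l)},\qquad l\ge1, \tag{12}$$

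and the first equality also holds for $l=0$. Apply (11) with $u=u^{(l+1)}$ and $v=u^{(l)}$. □

No condition on nearly singular vertices or edges is needed. The upper bound in (10) shows that $A_\epsilon$ has norm at most $\alpha_1+C/\epsilon$, so the rate is not obtained by hiding a large penalty in $M$.

For $d\le d_-$, no weight of this kind has a uniform rate. On the meshes of Theorem 7, call a family of weights *local* if there are constants $R,\Lambda$, independent of $h$, such that

$$M^{-1}=\sum_aW_a,\qquad(M^{-1}Lv,Lv)\le\Lambda\|v\|_\triangle^2 .$$

Here each $W_a$ is symmetric positive semidefinite and involves only rows of $L$ that act on elements within distance $Rh$ of $a$. The weight (7) is local, since the upper bound in (10) holds for every $d$. So is every suitably scaled diagonal weight.

**Theorem 12** *Let $d\le d_-$, let $\triangle_h$ be as in Theorem 7, and let $M$ be local. Take $(Av,w)=\sum_T\int_T\nabla v:\nabla w$ and $G\in\mathrm{Im}(L)$. For small $h$ and every $\epsilon>0$ there is $\lambda^{(0)}$ such that $c^{(1)}\ne c$ and*

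$$c^{(l+1)}-c=q\,(c^{(l)}-c)\quad(l\ge1),\qquad q\ge1-Ch^{2d}/\epsilon ,$$

*where $C$ is independent of $h$ and $\epsilon$.*

Proof: Fix a smooth divergence-free field $u\ne0$ with compact support in $\Omega$. Let $p_a$ be its Taylor polynomial of degree $d$ at $a$, and define $v$ as in the proof of Theorem 11(i).

For small $h$, the rows involved in $W_a$ annihilate $p_a$. Let $v_a$ equal $v-p_a$ on the elements within distance $Rh$ of $a$, and zero elsewhere. Then

$$(W_aLv,Lv)=(W_aLv_a,Lv_a)\le\Lambda\|v_a\|_\triangle^2\le Ch^{n+2d}.$$

Summing over $a$ gives $(M^{-1}Lv,Lv)\le Ch^{2d}$.

Choose $z\in Z$ such that $e=v-z$ lies in the space

$$Z^\circ=\{w\in V:Aw\perp Z\}=A_\epsilon^{-1}\mathrm{Im}(L^T).$$

Then $(Ae,e)$ is bounded away from zero for small $h$. Otherwise a subsequence of the fields $z$ would converge in $H^1_0$ to $u$, which is not a polynomial, contrary to Theorem 7.

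The matrix $A_\epsilon$ is symmetric positive definite. The operator $A_\epsilon^{-1}A$ preserves $Z^\circ$ and is self-adjoint for the inner product defined by $A_\epsilon$. Its largest eigenvalue on $Z^\circ$ therefore satisfies

$$q\ge\frac{(Ae,e)}{(Ae,e)+\epsilon^{-1}(M^{-1}Lv,Lv)}\ge1-Ch^{2d}/\epsilon .$$

By (12), we can choose $\lambda^{(0)}$ so that $u^{(1)}$ is a corresponding eigenvector, and the later errors are then as stated. □

## 5 Application to the Navier–Stokes equations

The linearization used in [1] leads to

$$(Av,w)=\sum_T\int_T\nu\nabla v:\nabla w+(b\cdot\nabla v)\cdot w ,$$

where $\nu>0$ is the viscosity and $b$ is bounded and divergence-free. The convection term is skew-symmetric on $Z$. With the Poincaré inequality for piecewise $H^1$ functions [20], this shows that Theorem 11(ii) applies for $d\ge d_+$, with $\alpha_0=\nu$ and $\alpha_1=\nu+C\|b\|_{L^\infty}$. For fixed $\nu$ and $b$, one value of $\epsilon$ thus gives a prescribed contraction factor on all meshes of a shape regular family.

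For $d\le d_-$, on the meshes of Theorem 7, the spline solutions of the Stokes, Oseen or Navier–Stokes equations cannot converge in $L^2$ to a velocity that is not a polynomial. This is so whichever algorithm solves the discrete equations. The table lists the pairs $(d_-,d_+)$.

| | $n=3$ | $n=4$ | $n=6$ | $n=10$ |
|---|---|---|---|---|
| $r=0$ | (not defined, 6) | (4, 10) | (16, 34) | (256, 514) |
| $r=1$ | (4, 14) | (8, 26) | (32, 98) | (512, 1538) |
| $r=2$ | (6, 22) | (12, 42) | (48, 162) | (768, 2562) |

Theorem 7(i) also applies to scalar problems. Together with the elements of [8], it shows that for $n\ge3$ the least degree for which $C^1$ splines become dense in $L^2$ along every shape regular sequence with $h\to0$ lies between $2^{n-1}+1$ and $2^n+1$.

## 6 Conclusion

For $n\ge3$ and $r\ge1$, and for $n\ge4$ and $r=0$, the degree that the spline method needs on arbitrary shape regular triangulations is of exact order $2^n(r+1)$. The same order governs the existence of a local weight with a mesh-independent augmented Lagrangian rate. The degrees strictly between $d_-$ and $d_+$ remain undecided. Our meshes contain very thin simplices, although their shape does not deteriorate as $h\to0$, and we do not know whether an exponential degree is still needed when the elements are close to regular.
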